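\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\eps}{\epsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}

\title{\textbf{Slices or Shadows: The $\sqrt{n}$ Threshold in\\ Sum-of-Squares Slice-Volume Maximization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the order $k$ of the sum-of-squares slice-volume hierarchy of Miller, Meroni, Tacchi and Velasco must grow with the dimension $n$. Volumes are measured as fractions of a central section of the bounding ball. For $k=o(\sqrt n)$, the indicator hierarchy returns at least the largest \emph{shadow} of the set, up to a vanishing error. Stokes constraints do not remove the barrier: two quadrics can cut out a set whose slices are all below $\delta$, while the Stokes bound stays above $1-\delta$ at every order $k\le\sqrt n$. Matching upper bounds hold for a bounded number of constraints of bounded degree, up to an additive error $\eps$ and an $\eps$-relaxation of the constraints. An order independent of $n$ then reaches the largest shadow, and order $O(\sqrt n)$ reaches the largest slice. Under the same conditions, shortening the range of the offset removes the factor $\sqrt n$ and gives semidefinite programs of size polynomial in $n$.
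\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $L$ be a Basic Semialgebraic (BSA) subset of the ball $B_R^n\subset\R^n$. Miller, Meroni, Tacchi and Velasco \cite{mmtv} bound the largest hyperplane slice of $L$ from above by two Sum-of-Squares (SOS) hierarchies, one with Stokes constraints and one without. At a fixed order $k$, both are Semidefinite Programs (SDPs) of size polynomial in $n$. Their cost in high dimension therefore depends on the following question.

\begin{prob}
\label{prob:order}
Fix the number and degree of the constraints of $L$, and an accuracy relative to $\Vol_{n-1}(B_R^{n-1})$. How fast must $k$ grow with $n$, and what is computed at lower orders?
\end{prob}

The work in \cite{mmtv} proves convergence for each fixed set, and shrinks the SDPs using symmetry and special frames in dimensions $2,3,4,8$. It leaves the speed of convergence open. Other approaches to maximal slices include an exact algorithm for polytopes in fixed dimension \cite{bdm} and polynomial approximation of starshaped sets \cite{mmv}.

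More is known about the hierarchy for ordinary volume \cite{hls} and its Stokes version \cite{tlh}. The first rate, $O(1/\log\log k)$, is due to \cite{kh}. The work in \cite{stl} gives polynomial rates, with a better exponent under Stokes constraints. Those rates are stated for a fixed set and deteriorate with $n$; see the discussion in \cite{hl26}. They do not address Problem \ref{prob:order}.

The answer involves the two basic measurements of geometric tomography \cite{gardner}, namely sections and projections. In high dimension, every slice of appreciable volume has offset $\abs t=O(R/\sqrt n)$. The hierarchy must nevertheless control its auxiliary polynomial on all of $[-R,R]$. Below degree $\sqrt n$, such a polynomial is almost constant across the offsets that matter. It has to cover all of these parallel slices at once, so it covers the shadow.

This paper makes four contributions:
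\begin{itemize}
\item For every BSA set $L$, the indicator hierarchy at orders $k=o(\sqrt n)$ is asymptotically at least the largest shadow (Theorem \ref{thm:lower}).
\item For explicit sets that satisfy all assumptions of \cite{mmtv}, the Stokes hierarchy is nearly trivial at every order $k\le\sqrt n$, although all slices are small (Theorem \ref{thm:stokes}).
\item For $m$ constraints of degree at most $d$, order $K=K(m,d,\eps)$ reaches the largest shadow, and order $K(1+\sqrt n)$ reaches the largest slice. Both statements allow an additive error $\eps$ and an $\eps$-relaxation of the constraints (Theorems \ref{thm:shadow} and \ref{thm:slice}).
\item With a shorter offset interval, the same slice guarantee holds at an order independent of $n$ (Corollary \ref{cor:short}).
\end{itemize}

The upper bounds draw on several earlier ideas. Polynomial sandwiching of Gaussian threshold functions in dimension-independent degree goes back, for general degree, to Kane \cite{kane}. Here the approximation must also be uniform over hyperplanes and carry a Putinar certificate. Reducing a tensor of bounded Frobenius norm to a few directions is the method of \cite{fkkv}, and an SOS treatment of such tensors appears in \cite[Appendix B]{bks}. The use of holomorphic semigroups to control high-degree components follows \cite{pisier,mn}. SOS approximation of a single, prescribed projection was studied in \cite{mhl}.

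Section \ref{sec:prelim} fixes notation and recalls the programs. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:tools} develops dimension-independent certificates, which Section \ref{sec:upper} turns into upper bounds. Section \ref{sec:examples} works out two examples, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:tame}--\ref{app:kernel} prove the technical lemmas.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Let $n\ge3$, and let $\abs{\cdot}$ be the Euclidean norm. All normalized volumes below are invariant under dilation, so we set
\[
R=\sqrt n .
\]
The sets under study are
\[
L=\{x\in\R^n\mid g_i(x)\ge0,\ i=0,\dots,m\},\qquad g_0(x)=R^2-\abs x^2,
\]
where $m\ge1$, the $g_i$ are nonzero of degree at most $d$, and $d\ge2$. Write $\norm g$ for the $L^2$ norm of $g$ under the uniform probability on $B_R^n$. The \emph{$\eps$-relaxation} of $L$ is
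\[
L^\eps=\{x\in B_R^n\mid g_i(x)\ge-\eps\norm{g_i},\ i=1,\dots,m\}.
\]

A slice is parameterized by $x=t\theta+Zy$, with $[\theta,Z]\in O(n)$ and $y\in B_R^{n-1}$. The symbols $\E$ and $\Prob$ refer to a uniformly distributed $y\in B_R^{n-1}$. The normalized largest slice and largest shadow are
\[
P^*(L)=\sup_{\theta,Z,t}\Prob(t\theta+Zy\in L),\qquad
S^*(L)=\sup_{\theta,Z}\Prob(\exists t:\ t\theta+Zy\in L).
\]
They satisfy $0\le P^*(L)\le S^*(L)\le1$.

Put $\xi=R^2-\abs y^2$, so that $t\theta+Zy\in B_R^n$ exactly when $t^2\le\xi$. For $0\le s\le n$,
\begin{equation}
\label{eq:xi}
\Prob(\xi\ge s)=(1-s/n)^{(n-1)/2}\le e^{-s/3}.
\end{equation}
The density of $\xi$ is at most $1/2$. We also have $\E\xi\le2$ and $\E y_1^2\le1$.

\subsection{Slice-Volume Programs}

We allow an offset interval $[-\rho,\rho]$ with $0<\rho\le R$. The programs of \cite{mmtv} have $\rho=R$. With $Q=[\theta,Z]$, the support sets are described as follows:
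\begin{itemize}
\item $\Omega_Z$ by $Q^TQ=QQ^T=I$ and $\rho^2-t^2\ge0$;
\item $\Psi$ by these constraints and $\xi\ge0$;
\item $\Psi_L$ by the constraints of $\Psi$ and $g_i(t\theta+Zy)\ge0$ for $i=0,\dots,m$;
\item $\Psi_L^i$ by the constraints of $\Psi_L$ and $g_i(t\theta+Zy)=0$.
\end{itemize}
The cone $\Sigma[X]$ is the quadratic module of the description of $X$, including multiples of its equalities. The cone $\Sigma[X]_{\le2k}$ restricts every term to degree $2k$. After normalization, the \emph{indicator program} is
\begin{equation}
\label{eq:ind}
p^*_{k,\rho}=\inf\bigl\{\gamma\ \big|\ \gamma-\E w\in\Sigma[\Omega_Z]_{\le2k},\quad w\in\Sigma[\Psi]_{\le2k},\quad w-1\in\Sigma[\Psi_L]_{\le2k}\bigr\},
\end{equation}
where $w=w(\theta,t,Z,y)$ is a polynomial. We write $p_k^*=p^*_{k,R}$, which is at least $P^*(L)$.

The \emph{Stokes program} has $\rho=R$ and a polynomial vector field $u$ as a further unknown. It replaces the last constraint of \eqref{eq:ind} by
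\begin{equation}
\label{eq:stokes}
w-1-\nabla_y\cdot u\in\Sigma[\Psi_L]_{\le2k},\qquad
-u\cdot\nabla_y\,g_i(t\theta+Zy)\in\Sigma[\Psi_L^i]_{\le2k}\quad\forall i.
\end{equation}
Its value $p^*_{s,k}$ is at most $p_k^*$, by taking $u=0$. In \cite{mmtv} the terms containing $u$ are also averaged over a sign symmetry. This amounts to replacing $u$ by its odd part, so our bounds cover that version.

\subsection{Classical Tools}

Putinar's theorem \cite{putinar} states that an Archimedean quadratic module contains every polynomial that is strictly positive on the set it describes. A univariate polynomial that is nonnegative on $\R$ is SOS. If it has degree at most $2k$ and is nonnegative on $[-\rho,\rho]$, then by the Markov--Luk\'acs theorem it equals $\sigma+\sigma'(\rho^2-t^2)$, with $\sigma,\sigma'$ SOS and both terms of degree at most $2k$.

Let $\Sph=\{(z,z')\in\R^n\times\R^2\mid\abs z^2+\abs{z'}^2=n\}$, with its uniform probability. The projection $(z,z')\mapsto z$ carries this measure to the uniform probability on $B_R^n$. It carries the uniform probability on the equator $\Sph_\theta=\Sph\cap\{\theta\cdot z=0\}$ to the law of $Zy$. The heat semigroup $H_s$ of $\Sph$ has three properties that we will use:
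\begin{itemize}
\item[H1] It multiplies spherical harmonics of degree $j$ by $e^{-s\mu_j}$, where $\mu_j=j(j+n)/n\in[j,j+j^2]$.
\item[H2] Since $\Sph$ has Ricci curvature $1$, we have $\norm{H_sf}_p\le\norm f_2$ whenever $e^{2s}\ge p-1$ \cite[Chapter 5]{bgl}.
\item[H3] It extends to a holomorphic family of contractions of $L^6$ on the sector $\abs{\arg s}<\pi/6$ \cite[Chapter III, Theorem 1]{stein}.
\end{itemize}

\section{Lower Bounds}
\label{sec:lower}

This section takes $\rho=R$. The proofs use only the pointwise inequalities implied by \eqref{eq:ind} and \eqref{eq:stokes}, at one fixed direction, together with the degree of $w$ in $t$. They are therefore unaffected by symmetry reduction, by elimination of the frame, or by a stronger kind of positivity certificate.

\subsection{Indicator Program}

\begin{lem}
\label{lem:bernstein}
Let $w(t,y)$ be a polynomial of degree at most $2k$ in $t$. Suppose that $w\ge0$ on $[-R,R]\times B_R^{n-1}$ and that $\E w(t,y)\le\gamma$ for $\abs t\le R$. Then for $0<\tau\le R$,
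\[
\E\max_{\abs t\le\tau}w(t,y)\le\gamma\,\bigl(1+2\pi k\tau/\sqrt n\bigr).
\]
\end{lem}
\begin{proof}
For measurable $h$ with $\abs h\le1$, the polynomial $t\mapsto\E[h(y)w(t,y)]$ has modulus at most $\gamma$ on $[-R,R]$. Bernstein's inequality bounds its derivative at $t_0$ by $2k\gamma/\sqrt{R^2-t_0^2}$. Choosing $h=\operatorname{sign}\partial_tw(t_0,\cdot)$ gives the same bound for $\E\abs{\partial_tw(t_0,y)}$. Hence
\[
\E\max_{\abs t\le\tau}w\le\E w(0,y)+\int_{-\tau}^{\tau}\E\abs{\partial_tw}\,dt\le\gamma\bigl(1+4k\arcsin(\tau/R)\bigr).
\]
Finally, $\arcsin s\le\pi s/2$ on $[0,1]$.
\end{proof}

\begin{thm}
\label{thm:lower}
For every BSA set $L\subseteq B_R^n$ and every order $k\ge1$ with $\kappa=k/\sqrt n\le1/e$,
\[
p_k^*\ \ge\ S^*(L)-12\,\kappa\sqrt{\ln(1/\kappa)}.
\]
\end{thm}
\begin{proof}
Put $\tau=\sqrt{3\ln(1/\kappa)}$, and note that $\tau^2\le\frac32\ln n\le R^2$. Let $(\gamma,w)$ be feasible and fix $[\theta,Z]$. Suppose that $t\theta+Zy\in L$ for some $t$, and that $\xi\le\tau^2$. Then $\abs t\le\tau$, so $\max_{\abs t\le\tau}w\ge1$ at this $y$. By \eqref{eq:xi}, $\Prob(\xi>\tau^2)\le\kappa$. Lemma \ref{lem:bernstein} and a supremum over $[\theta,Z]$ give
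\[
\gamma\ge\frac{S^*(L)-\kappa}{1+2\pi\kappa\tau}\ge S^*(L)-\kappa-2\pi\kappa\tau .
\]
The claim follows because $1+2\pi\sqrt3<12$ and $\ln(1/\kappa)\ge1$.
\end{proof}

\subsection{Stokes Program}

Stokes constraints allow $w$ to move mass around inside a slice. This is no help when many parallel slices have disjoint shadows. For an integer $M\ge5$ and $0<\beta\le M^{-2}$, consider the region between two paraboloids,
\begin{equation}
\label{eq:example}
L=\{x\in B_R^n\mid \beta M^{-2}\le x_1-\beta x_2^2\le2\beta M^{-2}\}.
\end{equation}

This set satisfies assumptions A1--A4 of \cite{mmtv}. It has a ball constraint, and none of the three constraint gradients vanishes on $L$, because $0\notin L$. Its boundary is smooth outside a set of dimension at most $n-2$. Its interior is connected: first shrink $x_3,\dots,x_n$ to zero, and then shrink $x_2$ to zero with $x_1-\beta x_2^2$ held fixed. Both motions decrease $\abs x$.

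\begin{thm}
\label{thm:stokes}
For the set \eqref{eq:example}, every $n\ge3$ and every $k\ge1$,
\[
P^*(L)\le P^*(L^{\beta/M^2})\le\frac5M,\qquad
p^*_{s,k}\ge1-\frac2M-\frac{4\pi\beta Mk}{\sqrt n}.
\]
In particular, $p^*_{s,k}\ge1-15/M$ at every order $k\le\sqrt n$.
\end{thm}
\begin{proof}
\textbf{The slices are small.} The two paraboloid constraints have norm at most $1+\sqrt3\beta+2\beta M^{-2}\le3/2$. On $L^{\beta/M^2}$, the function $f=x_1/\beta-x_2^2$ therefore lies in an interval $I$ of length $4M^{-2}$.

Given a slice, choose a unit vector $c=(c_1,c_2,0,\dots,0)$ orthogonal to $\theta$. On a line with direction $c$, the function $f$ is quadratic in arclength, with leading coefficient $-c_2^2$ and derivative $c_1/\beta-2c_2x_2$. We bound the length of the part of this line on which $f\in I$ and $\abs{x_2}\le1/(4\beta)$.
\begin{itemize}
\item If $\abs{c_2}\ge1/2$, the length is at most $2\sqrt{\abs I}/\abs{c_2}\le8/M$.
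\item If $\abs{c_2}<1/2$, the derivative has modulus at least $1/(2\beta)$ on the interval where $\abs{x_2}\le1/(4\beta)$. The length is at most $2\beta\abs I\le8/M$.
\end{itemize}
Since $\Vol_{n-2}(B_R^{n-2})/\Vol_{n-1}(B_R^{n-1})\le(2\pi)^{-1/2}<1/2$, Fubini's theorem shows that these parts contribute at most $4/M$.

At points of the slice inside $B_R^n$ we have $x_2^2\le2\xi+2(Zy)_2^2$, and the right side has mean at most $6$. By Markov's inequality, the points with $\abs{x_2}>1/(4\beta)$ contribute at most $96\beta^2\le1/M$.

\textbf{The bound is large.} Let $(\gamma,w,u)$ be feasible, and take $[\theta,Z]=I$. For $j=1,\dots,M^3$, put $t_j=(j+1)\beta M^{-2}$. These offsets are at most $\tau=2\beta M\le2/M$. The corresponding slices are
\[
Y_j=\{y\mid j-1\le M^2y_1^2\le j,\ \ \xi\ge t_j^2\}.
\]
Up to null sets, each $Y_j$ is a union of at most two convex bodies. At almost every boundary point, one constraint $g_i$ is active, $\nabla_yg_i\ne0$, and $-\nabla_yg_i$ is an outward normal. The divergence theorem and \eqref{eq:stokes} give $\int_{Y_j}\nabla_y\cdot u\ge0$, and hence $\E[w(t_j,y)I_{Y_j}]\ge\Prob(Y_j)$.

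The $Y_j$ overlap only in null sets, and they cover $\{y_1^2\le M,\ \xi\ge\tau^2\}$. Therefore
\[
\E\max_{\abs t\le\tau}w\ \ge\ \sum_j\Prob(Y_j)\ \ge\ 1-\frac1M-\frac{\tau^2}2\ \ge\ 1-\frac2M .
\]
Lemma \ref{lem:bernstein} now gives $\gamma\ge1-2/M-2\pi k\tau/\sqrt n$. The last assertion follows from $\beta M\le1/M$ and $2+4\pi<15$.
\end{proof}

\section{Dimension-Independent Certificates}
\label{sec:tools}

From here on, a quantity is called \emph{bounded} if it has an upper bound depending only on the tolerances and bounds assumed in the statement at hand. Such a bound never depends on $n$, on $\rho$, or on the particular polynomials. We write $f\equiv f'$ when $f-f'$ is a combination of the equations $Q^TQ=QQ^T=I$ with multipliers of bounded degree. We write $f\preceq f'$ when $f'-f\equiv\sigma$ for an SOS polynomial $\sigma$ of bounded degree.

\subsection{Tame Polynomials}

\begin{defn}
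For a polynomial $f(\theta,z)=\sum_\alpha\theta^\alpha f_\alpha(z)$ on $\R^n\times\R^n$, put $\norm f^2=\sum_\alpha\norm{f_\alpha}^2$. The polynomial $f$ is \emph{tame} if $\deg f$ and $\norm f$ are bounded.
\end{defn}

Under $\E$, and inside the programs, such a polynomial is always evaluated at $z=Zy$. If $f$ depends only on $\theta$, then $\norm f$ is the Euclidean norm of its coefficients. The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:eval}
\norm{f(a,\cdot)}\le\sqrt{1+\deg f}\;\norm f\qquad\text{for }\abs a\le1 .
\end{equation}

\begin{lem}
\label{lem:tame}
The polynomial $\zeta(z)=R^2-\abs z^2$ is tame. For polynomials of degree at most $D$, the following hold with a constant $C=C(D)$.
\begin{enumerate}
\item $\norm{ff'}\le C\norm f\norm{f'}$.
\item $\E f\equiv F(\theta)$ for a polynomial $F$ with $\deg F\le D$ and $\norm F\le C\norm f$. Moreover, $\E f^4\le C\norm f^4$ for every $[\theta,Z]\in O(n)$.
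\item If $g\in\R[x]$, then $g(t\theta+Zy)\equiv\sum_{j=0}^Dt^jq_j(\theta,Zy)$ with $\deg q_j\le D$ and $\norm{q_j}\le C\norm g$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:tame}.
\end{proof}

\begin{lem}
\label{lem:sphere}
If $F(\theta)$ is tame and $\eta>0$, then $F\preceq\eta+\max_{\abs\theta=1}F(\theta)$.
\end{lem}
\begin{proof}
See Appendix \ref{app:sphere}.
\end{proof}

\begin{lem}
\label{lem:approx}
Let $q=(q_1,\dots,q_r)$ be a bounded number of tame polynomials. Let $\phi:\R^r\to[0,1]$ be smooth with bounded gradient, and let $\eta>0$. Then there is a tame polynomial $c(\theta,z)$ such that $\E\abs{c-\phi(q)}^4\le\eta^4$ for every $[\theta,Z]\in O(n)$.
\end{lem}
\begin{proof}
See Appendix \ref{app:approx}.
\end{proof}

\subsection{Minimum of Majorants}

Call a polynomial $w$ a \emph{majorant} if $w\in\Sigma[\Psi]$ and $w-1\in\Sigma[\Psi_L]$. The constant $1$ is a majorant. Suppose that the $w_l$ are majorants, and that the $\lambda_l$ and $\sum_l\lambda_l-1$ are SOS. Then $\sum_l\lambda_lw_l$ is a majorant, because
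\begin{equation}
\label{eq:combine}
\textstyle\sum_l\lambda_lw_l-1=\sum_l\lambda_l(w_l-1)+\bigl(\sum_l\lambda_l-1\bigr).
\end{equation}
The next proposition chooses the weights so that this combination costs little more than the pointwise minimum.

\begin{prop}
\label{prop:min}
Let $U_0=1,U_1,\dots,U_r$ be a bounded number of tame polynomials, and let $\eta>0$. There are tame SOS polynomials $\lambda_0,\dots,\lambda_r$ such that $\sum_l\lambda_l-1$ is SOS and
\[
\textstyle\E\sum_l\lambda_lU_l\le\E\min_lU_l+\eta\qquad\text{for every }[\theta,Z]\in O(n).
\]
\end{prop}
\begin{proof}
Put $b=(r+1)/\eta$ and $\phi_l(v)=e^{-bv_l}\bigl(\sum_je^{-2bv_j}\bigr)^{-1/2}$ for $v\in\R^{r+1}$. Then $\sum_l\phi_l^2=1$ and $\abs{\nabla\phi_l}\le2b$. We have $\phi_l^2\le e^{-2b(v_l-\min v)}$, and $se^{-2bs}\le1/(2b)$ for $s\ge0$. Thus
\[
\textstyle\sum_l\phi_l(v)^2v_l\le\min_lv_l+\eta/2 .
\]
For $\delta\in(0,1)$, Lemma \ref{lem:approx} gives tame $c_l$ with $\E\abs{c_l-\phi_l(U)}^4\le\delta^4$. It follows that $\E\abs{c_l^2-\phi_l(U)^2}^2\le9\delta^2$. Hence $\psi=1-\sum_lc_l^2$ satisfies $\E\psi^2\le9(r+1)^2\delta^2$. Define
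\[
\lambda_0=c_0^2+\delta+\frac{\psi^2}{4\delta},\qquad\lambda_l=c_l^2\quad(l\ge1).
\]
Then $\sum_l\lambda_l-1=(2\delta-\psi)^2/(4\delta)$. By the Cauchy--Schwarz inequality,
\[
\E\sum_l\lambda_lU_l\le\E\min_lU_l+\frac\eta2+3\delta\sum_l(\E U_l^2)^{1/2}+\delta+\frac94(r+1)^2\delta .
\]
Each $\E U_l^2$ is bounded by Lemma \ref{lem:tame}, so a small enough $\delta$ completes the proof.
\end{proof}

\section{Upper Bounds}
\label{sec:upper}

Positive rescaling of the constraints changes neither the programs nor $L^\eps$. We therefore assume $\norm{g_i}=1$ for $i\ge1$.

\subsection{Bounded Order Reaches the Shadow}

\begin{thm}
\label{thm:shadow}
For all $m$, $d$ and $\eps\in(0,1)$ there is a $K$ with the following property. For every $n\ge3$, every $L$ with $m$ constraints of degree at most $d$, and every $k\ge K$,
\[
p_k^*\le S^*(L^\eps)+\eps .
\]
\end{thm}
\begin{proof}
By Lemma \ref{lem:tame}, $g_i(t\theta+Zy)\equiv q_i(t)=\sum_{j=0}^dq_{ij}t^j$ for $i\ge1$, with tame coefficients $q_{ij}$. Also $g_0(t\theta+Zy)\equiv q_0-t^2$ with $q_0=\zeta$. Collect $q_0$ and the $q_{ij}$ in a vector $q$. By Markov's inequality, there is a bounded $M$ with $\Prob(\abs q>M)\le\eps/4$ for all $[\theta,Z]$.

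\textbf{Local certificates.} For this step, regard the entries of $q$ as indeterminates. Let $\mathcal Q\subset\R[q,t]$ be the quadratic module generated by $q_0-t^2$ and $q_1(t),\dots,q_m(t)$. Let
\[
\mathcal K=\Bigl\{q\ \Big|\ \abs q\le M,\ \ q_0\ge0,\ \ \max_{t^2\le q_0}\ \min_{i\ge1}q_i(t)\le-\eps\Bigr\}.
\]
This set is compact and depends only on $m,d,\eps$.

Fix $\bar q\in\mathcal K$. The system $t^2\le\bar q_0$, $\bar q_i(t)\ge0$ has no solution. By Putinar's theorem,
\[
-1=\sigma(t)+\sigma_0(t)(\bar q_0-t^2)+\textstyle\sum_{i\ge1}\sigma_i(t)\bar q_i(t)
\]
with SOS multipliers. Replacing $\bar q$ by $q$ on the right shows that $-1+(q-\bar q)\cdot V(t)\in\mathcal Q$, for a vector $V$ of polynomials in $t$. Choose $A>0$ and an even $N$ with $\abs{V(t)}^2\le A(1+t^{2N})$ on $\R$. For any $\delta>0$, the three polynomials
\[
\delta\abs V^2+\frac{\abs{q-\bar q}^2}{4\delta}-(q-\bar q)\cdot V,\qquad A(1+t^{2N})-\abs V^2,\qquad q_0^N-t^{2N}
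\]
lie in $\mathcal Q$. The first two are SOS. For the third, expand $((q_0-t^2)+t^2)^N$ by the binomial theorem. Adding these relations shows that the SOS polynomial
\[
U(q)=\delta A(1+q_0^N)+\frac{\abs{q-\bar q}^2}{4\delta}
\]
satisfies $U-1\in\mathcal Q$. For small $\delta$ we have $U<\eps/4$ near $\bar q$. By compactness, finitely many such polynomials $U_1,\dots,U_r$ have minimum below $\eps/4$ on $\mathcal K$. They and their certificates depend only on $m,d,\eps$.

\textbf{Assembly.} Now substitute the tame polynomials for $q$. The $U_l$ become tame majorants that do not involve $t$, with certificates of bounded degree. Add $U_0=1$.

If $q\notin\mathcal K$ at a point $y$, then either $\abs q>M$, or some $t$ has $t\theta+Zy\in L^\eps$. Hence $\E\min_lU_l\le S^*(L^\eps)+\eps/2$. Proposition \ref{prop:min} and \eqref{eq:combine} give a tame majorant $w$ with $\E w\le S^*(L^\eps)+3\eps/4$ on $O(n)$. Lemmas \ref{lem:tame} and \ref{lem:sphere} then give $\E w\preceq S^*(L^\eps)+\eps$. Every certificate used has bounded degree.
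\end{proof}

\subsection{Order Proportional to the Offset Range Reaches the Slice}

We build one majorant for each offset and glue them together. Put $\Delta(s)=s^2+s^{4d}$. The gluing is the only step whose degree depends on $\rho$.

\begin{lem}
\label{lem:kernel}
For all $d$ and $\delta>0$ there is a $C$ with the following property. For every $\rho>0$, there are finitely many reals $\tau_l$ and polynomials $a_l(t)$ of degree at most $C(1+\rho)$ such that, on $[-\rho,\rho]$,
\[
\textstyle1\le\sum_la_l(t)^2\le1+\delta,\qquad\sum_la_l(t)^2\Delta(t-\tau_l)\le\delta .
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:kernel}.
\end{proof}

\begin{thm}
\label{thm:slice}
For all $m$, $d$ and $\eps\in(0,1)$ there is a $K$ with the following property. For every $n\ge3$, every $L$ with $m$ constraints of degree at most $d$, every $\rho\in(0,R]$, and every $k\ge K(1+\rho)$,
\[
p^*_{k,\rho}\le P^*(L^\eps)+\eps .
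\]
In particular, $p^*_{s,k}\le p_k^*\le P^*(L^\eps)+\eps$ for $k\ge K(1+\sqrt n)$.
\end{thm}
\begin{proof}
Put $\eta=\eps/7$ and $P=P^*(L^\eps)$. We first find a bounded $A\ge2$ and, for every $\tau\in\R$, a majorant $w_\tau$ with certificates of bounded degree such that
\begin{equation}
\label{eq:local}
\E w_\tau\preceq\Gamma_\tau(t):=P+6\eta+A\,\Delta(t-\tau).
\end{equation}

\textbf{Large offsets.} If $\tau^2>1/\eta$, take $w_\tau=2(\xi+(t-\tau)^2)/\tau^2$. This is a majorant because
\[
\tau^2(w_\tau-1)=2(\xi-t^2)+(2t-\tau)^2 .
\]
Its mean is a polynomial in $t$ that is at most $4\eta+2\eta(t-\tau)^2$ on $\R$. This proves \eqref{eq:local}.

\textbf{Bounded offsets.} Let $\tau^2\le1/\eta$ and $s=t-\tau$. By Lemma \ref{lem:tame}, $g_i(t\theta+Zy)\equiv G_i(s)$ for $i=0,\dots,m$. Here $G_i$ has degree at most $d$ in $s$ and has tame coefficients. Choose a bounded $M>1$ with $\Prob(\min_iG_i(0)<-M)\le\eta$ for all $[\theta,Z]$.

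Let $W_0=1$. Let $W_1,\dots,W_r$ list the majorants
\[
(1+G_i(s)/c)^2,\qquad i=0,\dots,m,
\]
where $c$ runs over a fixed finite $\eta^2$-net of $[\eta,M]$. Put $U_l=W_l|_{s=0}$. If some $G_i(0)$ lies in $[-M,-\eta]$, then $\min_lU_l\le\eta^2$. If all $G_i(0)>-\eta$, then either $\tau\theta+Zy\in L^\eps$ or $\tau^2-\eta<\xi<\tau^2$. The last event has probability at most $\eta/2$. Thus $\E\min_lU_l\le P+3\eta$.

Take the weights $\lambda_l$ of Proposition \ref{prop:min} for the $U_l$, and set $w_\tau=\sum_l\lambda_lW_l$. This is a majorant by \eqref{eq:combine}. By Lemma \ref{lem:tame},
\[
\E w_\tau\equiv\textstyle\sum_{j=0}^{2d}s^jF_j(\theta),
\]
where the $F_j$ are tame and $F_0\le P+4\eta$ on the unit sphere. Lemma \ref{lem:sphere} gives $F_0\preceq P+5\eta$. Together with \eqref{eq:eval}, it also gives $\sum_{j\ge1}F_j^2\preceq B$ for a bounded $B\ge1$. Completing squares,
\[
\sum_{j\ge1}s^jF_j\ \preceq\ \frac\eta B\sum_{j\ge1}F_j^2+\frac B{4\eta}\sum_{j=1}^{2d}s^{2j}\ \preceq\ \eta+\frac{dB}{2\eta}\Delta(s).
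\]
This proves \eqref{eq:local}.

\textbf{Gluing.} Apply Lemma \ref{lem:kernel} with $\delta=\eta/(2+A)$, and put $w=\sum_la_l^2w_{\tau_l}$. The polynomial $\sum_la_l^2-1$ is nonnegative on $[-\rho,\rho]$. Identity \eqref{eq:combine} and the Markov--Luk\'acs theorem show that $w$ is a majorant. Next,
\[
P+\eps-\E w=\sum_la_l^2\,(\Gamma_{\tau_l}-\E w_{\tau_l})+\Bigl(P+\eps-\sum_la_l^2\,\Gamma_{\tau_l}\Bigr).
\]
The first sum lies in $\Sigma[\Omega_Z]$ by \eqref{eq:local}. The bracket is univariate. It is nonnegative on $[-\rho,\rho]$, because $(1+\delta)(P+6\eta)+A\delta\le P+7\eta$. It therefore lies in $\Sigma[\Omega_Z]$ as well. All certificates have degree at most a bounded multiple of $1+\rho$.
\end{proof}

\subsection{The Threshold and Its Removal}

Call a sequence of sets $L_n\subseteq B_R^n$ \emph{stable} if
\[
\lim_{\eps\to0}\limsup_{n\to\infty}\bigl(P^*(L_n^\eps)-P^*(L_n)\bigr)=0,
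\]
and the same holds for $S^*$. Theorems \ref{thm:lower}, \ref{thm:shadow} and \ref{thm:slice} combine as follows.

\begin{cor}
\label{cor:threshold}
Let $L_n$ be a stable sequence with fixed $m$ and $d$, and let $k=k(n)\to\infty$. Then
\[
p_k^*-S^*(L_n)\to0\quad\text{if }k/\sqrt n\to0,\qquad\qquad
p_k^*-P^*(L_n)\to0\quad\text{if }k/\sqrt n\to\infty .
\]
\end{cor}

The threshold is caused by offsets whose slices are negligible, and these offsets can be discarded.

\begin{cor}
\label{cor:short}
Fix $m$, $d$ and $\eps\in(0,1)$, and put $\rho=\min\{R,\sqrt{3\ln(1/\eps)}\}$. There is an order $k$, independent of $n$, such that every $L$ with $m$ constraints of degree at most $d$ satisfies
\[
P^*(L)\le\max\{p^*_{k,\rho},\eps\}\le P^*(L^\eps)+\eps .
\]
\end{cor}
\begin{proof}
Slices with $\abs t\le\rho$ are bounded by $p^*_{k,\rho}$. The others are bounded by $\eps$, by \eqref{eq:xi}. The second inequality is Theorem \ref{thm:slice}.
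\end{proof}

The Gram matrices of \eqref{eq:ind} have size $\binom{n^2+n+k}{k}$ before any reduction. This is $\exp(\Theta(\sqrt n\log n))$ when $k$ is proportional to $\sqrt n$. At the order of Corollary \ref{cor:short}, it is polynomial in $n$.

\begin{rem}
The relaxation $L^\eps$ cannot be dropped from Theorem \ref{thm:slice}. In \eqref{eq:example}, fix $M$, $n$ and $k$, and let $\beta\to0$. Then $m=d=2$ and $P^*(L)\le5/M$, while $\liminf p^*_{s,k}\ge1-2/M$.
\end{rem}

\begin{rem}
The relaxation costs little when no constraint nearly vanishes on a relevant hyperplane. Suppose that each $g_i$, $i\ge1$, has root mean square at least $\nu\norm{g_i}$ on every slice of $B_R^n$ with $\abs t\le T$, where $T<R$. The Carbery--Wright inequality \cite{cw} states that on any convex body, the set where a degree-$d$ polynomial has modulus at most $\alpha$ times its root mean square has relative volume at most $Cd\alpha^{1/d}$, with $C$ absolute. It gives
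\[
P^*(L^\eps)\le\max\bigl\{e^{-T^2/3},\ P^*(L)+Cmd\,(\eps/\nu)^{1/d}\bigr\}.
\]
\end{rem}

\section{Examples}
\label{sec:examples}

\subsection{Two Paraboloids}

Take \eqref{eq:example} with $\beta=M^{-2}$. Theorem \ref{thm:stokes}, and Theorem \ref{thm:slice} with $\eps=M^{-4}$, give
\[
p_k^*\ge p^*_{s,k}\ge1-\frac{15}M\quad\text{for }k\le\sqrt n,\qquad\qquad
p^*_{s,k}\le p_k^*\le\frac6M\quad\text{for }k\ge K_M\sqrt n,
\]
where $K_M$ depends only on $M$. For fixed $M>30$, the least order that certifies $P^*(L)\le1/2$ is thus $\Theta(\sqrt n)$, with or without Stokes constraints.

\subsection{Cylinder over a Cube}

The indicator hierarchy also fails on symmetric convex sets. Fix $r\ge3$ and $s>0$, and for large $n$ let
\[
L_n=\{x\in B_R^n\mid -s/2\le x_i\le s/2,\ i=1,\dots,r\}.
\]
Put $V_n=\Vol_{n-r}(B_R^{n-r})/\Vol_{n-1}(B_R^{n-1})$, which tends to $(2\pi)^{-(r-1)/2}$.

Every $\theta^\perp$ contains an $(r-1)$-dimensional subspace of $\R^r\times\{0\}$. Each translate of this subspace meets $L_n$ in part of a hyperplane section of the cube. Ball's theorem \cite{ball} bounds such a section by $\sqrt2\,s^{r-1}$, so $P^*(L_n)\le\sqrt2\,s^{r-1}V_n$.

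On the other hand, $L_n$ contains the product of the cube with an $(n-r)$-ball of radius $\sqrt{n-rs^2/4}$. The shadow of the cube along its main diagonal has volume $\sqrt r\,s^{r-1}$. Hence
\[
S^*(L_n)\ge\sqrt r\,s^{r-1}V_n\bigl(1-rs^2/(4n)\bigr)^{(n-r)/2}.
\]
For $k=o(\sqrt n)$, Theorem \ref{thm:lower} gives
\[
\liminf_{n\to\infty}\frac{p_k^*}{P^*(L_n)}\ge\sqrt{r/2}\;e^{-rs^2/8}.
\]
This ratio can be made arbitrarily large.

The sequence is stable, so both limits in Corollary \ref{cor:threshold} apply to it. Indeed, $L_n^\eps$ is the same set with side $s'=s+O(\eps)$, uniformly in $n$. Scaling the first $r$ coordinates by $s/s'$ maps $L_n^\eps$ into $L_n$, and multiplies $P^*$ and $S^*$ by at least $(s/s')^r$.

\section{Conclusion}
\label{sec:conclusion}

For constraints of bounded number and degree, and at a fixed tolerance in both the value and the constraints, the slice-volume hierarchies need order $\Theta(\sqrt n)$ in the worst case. On stable sequences, the indicator hierarchy at growing orders below this threshold computes the largest shadow instead of the largest slice. Stokes constraints, symmetry and the choice of frame do not lower the threshold. Shortening the offset interval removes it.

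Three questions remain. The constant $K(m,d,\eps)$ comes from compactness arguments, and we have not estimated it. The errors are additive, so the upper bounds say little about sets whose slices are a vanishing fraction of those of the ball. Finally, we have not identified the limiting value of the Stokes hierarchy for general sets in the range $1\ll k\ll\sqrt n$.

\appendix

\section{Algebra of Tame Polynomials}
\label{app:tame}

This appendix proves Lemma \ref{lem:tame}. All constants depend only on $D$.

\subsection{An Equivalent Norm}

For $z$ uniform in $B_R^n$, the variable $\zeta$ has tail $(1-s/n)^{n/2}\le e^{-s/2}$. Its moments are therefore bounded, so $\zeta$ is tame. Its density is at least $1/4$ on $[0,1]$.

Every $f\in\R[z]$ of degree at most $D$ can be written uniquely as $\sum_{2l+j\le D}\zeta^lh_{lj}$, where $h_{lj}$ is harmonic and homogeneous of degree $j$. For such an $h=\sum_\alpha h_\alpha z^\alpha$, the mean square over the sphere of radius $r$ is \cite[Chapter 5]{abr}
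\[
\frac{r^{2j}}{n(n+2)\cdots(n+2j-2)}\sum_\alpha\alpha!\,h_\alpha^2 .
\]
Let $\norm h_c$ be the Euclidean norm of the coefficients. The mean square is at most $C\norm h_c^2$ for $r^2\le n$, and at least $C^{-1}\norm h_c^2$ for $n-1\le r^2\le n$. Harmonics of different degrees are orthogonal on each sphere. Integrating over $\zeta$ gives
\begin{equation}
\label{eq:equiv}
C^{-1}\sum_{l,j}\norm{h_{lj}}_c^2\le\norm f^2\le C\sum_{l,j}\norm{h_{lj}}_c^2 .
\end{equation}
The upper bound uses the moments of $\zeta$. For the lower bound, keep only $\zeta\in[0,1]$. Then apply, coefficient by coefficient, the equivalence of the $L^2[0,1]$ norm and the coefficient norm on univariate polynomials of degree at most $D$.

\subsection{Proof of the Three Claims}

\textbf{Products.} Lift $f\in\R[z]$ to $\Sph$. Applying H1 and H2 to each of its harmonic components gives $\norm f_{L^4}\le C\norm f$. Hence $\norm{f_\alpha f'_\beta}\le C\norm{f_\alpha}\norm{f'_\beta}$. A monomial in $\theta$ of degree at most $2D$ splits as $\theta^\alpha\theta^\beta$ in at most $4^D$ ways. The Cauchy--Schwarz inequality now gives claim 1.

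\textbf{Averages.} Let $h$ be a harmonic form of degree $j$. By the Funk--Hecke formula \cite[Chapter 3]{groemer}, its mean over the unit sphere of $\theta^\perp$ is $c_jh(\theta)$. Here $c_j=0$ for odd $j$, and for even $j$,
\[
\abs{c_j}=\frac{1\cdot3\cdots(j-1)}{(n-1)(n+1)\cdots(n+j-3)}\le Cn^{-j/2}.
\]
On $O(n)$ we thus have $\E[\zeta^lh]=c_j\,\E[\xi^l\abs y^j]\,h(\theta)$. The scalar factor is bounded, by \eqref{eq:xi} and $\abs y^2\le n$.

By \eqref{eq:equiv}, each $\E f_\alpha$ agrees on $O(n)$ with a polynomial $F_\alpha(\theta)$ such that $\deg F_\alpha\le\deg f_\alpha$ and $\norm{F_\alpha}\le C\norm{f_\alpha}$. Counting splittings again, $F=\sum_\alpha\theta^\alpha F_\alpha$ has $\norm F\le C\norm f$.

This equality of functions is also a congruence of bounded degree. By rotation invariance, each moment $\E(Zy)^\alpha$ is a polynomial in the entries of $ZZ^T\equiv I-\theta\theta^T$. So $\E f$ is congruent to a polynomial in $\theta$ of bounded degree. That polynomial agrees with $F$ on the unit sphere, and hence differs from $F$ by a multiple of $1-\abs\theta^2$. The bound on $\E f^4$ follows by applying this result to $f^4$, with claim 1 and \eqref{eq:eval}.

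\textbf{Translates.} With $z=Zy$, we have $\zeta(z+t\theta)\equiv\zeta(z)-t^2$. Therefore
\[
(\zeta^lh)(z+t\theta)\equiv(\zeta(z)-t^2)^l\sum_\alpha t^{\abs\alpha}\,\theta^\alpha\,\frac{\partial^\alpha h(z)}{\alpha!}.
\]
Each $\partial^\alpha h$ is harmonic. Counting splittings gives $\sum_\alpha\norm{\partial^\alpha h}_c^2\le C\norm h_c^2$. Claim 3 follows from \eqref{eq:equiv}. \qed

\section{Certificates on the Sphere}
\label{app:sphere}

\subsection{Reduction to a Few Directions}

\begin{lem}
\label{lem:reduce}
Let $f$ be tame and $\eta>0$. There is a subspace $E\subseteq\R^n$ of bounded dimension such that, with $a$ the orthogonal projection of $\theta$ onto $E$,
\[
\norm{f(\theta,\cdot)-f(a,\cdot)}\le\eta\qquad\text{for }\abs\theta=1 .
\]
The same holds for a vector of boundedly many tame polynomials. If $f$ is scalar and does not depend on $z$, then also $f(\theta)\preceq f(a)+\eta$.
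\end{lem}
\begin{proof}
Write $f=\sum_{j\le D}T_j(\theta,\dots,\theta)$, where $T_j$ is a symmetric $j$-linear map into a Hilbert space $\mathcal H$ of (vector-valued) functions of $z$. For $j\ge1$, regard $T_j$ as an operator $A_j:\R^n\to(\R^n)^{\otimes(j-1)}\otimes\mathcal H$. Then $\sum_j\operatorname{tr}A_j^*A_j\le\norm f^2$.

Put $\delta=\eta/D^2$. Let $E$ be spanned by the eigenvectors of $\sum_jA_j^*A_j$ with eigenvalue above $\delta^2$. Its dimension is at most $\norm f^2/\delta^2$. Let $A_j'$ be the composition of $A_j$ with the projection onto $E^\perp$. Its operator norm is at most $\delta$.

Replacing the arguments of $T_j$ one at a time expresses $f(\theta)-f(a)$ as a sum of at most $D^2$ terms
\[
\langle A_j'\theta,v\rangle,\qquad v=\theta^{\otimes i}\otimes a^{\otimes(j-1-i)}.
\]
Each term has norm at most $\delta$, which proves the first claim.

In the scalar case, $\frac\delta2(\abs\theta^2+\abs v^2)-\langle A_j'\theta,v\rangle$ is a positive semidefinite quadratic form in $(\theta,v)$. Also $\abs\theta^2\equiv1$. With $p=j-1-i$,
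\[
1-\abs v^2\equiv1-\abs a^{2p}\equiv\abs{\theta-a}^2\textstyle\sum_{0\le l<p}\abs a^{2l},
\]
which is SOS. Thus each term is $\preceq\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sphere}}

Apply Lemma \ref{lem:reduce} to $F$ with tolerance $\eta/4$, and let $F_{\max}$ be the maximum of $F$ on the unit sphere.

Suppose first that $E\ne\R^n$. Every point of the unit ball of $E$ is then the projection of a unit vector. Hence $p(a)=F_{\max}+3\eta/4-F(a)$ is at least $\eta/2$ on that ball. By \eqref{eq:eval}, it is also bounded there.

For fixed $\dim E$, degree and bounds, such polynomials $p$ form a compact subset of the open convex cone of polynomials that are positive on the ball. They therefore lie in the convex hull of finitely many positive polynomials. Putinar's theorem, applied to this finite list, gives $p=\sigma_0+\sigma_1(1-\abs a^2)$ with SOS multipliers of bounded degree. Since $1-\abs a^2\equiv\abs{\theta-a}^2$, we obtain
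\[
F(\theta)\preceq F(a)+\eta/4\preceq F_{\max}+\eta .
\]
If $E=\R^n$, then $n$ is bounded. The same compactness argument applies directly on the sphere. \qed

\section{Polynomial Approximation on All Central Slices}
\label{app:approx}

This appendix proves Lemma \ref{lem:approx}. The norms $\norm\cdot_p$ and the gradients are taken on $\Sph$.

\subsection{Polynomials Independent of the Direction}

Suppose first that $q$ depends only on $z$, and lift $f=\phi(q)$ to $\Sph$. By H1 and the chain rule, $\norm{\nabla f}_2$ is bounded. Since $0\le f\le1$ and $(1-e^{-s\mu})^2\le s\mu$,
\begin{equation}
\label{eq:smooth}
\norm{f-H_sf}_6^6\le\norm{f-H_sf}_2^2\le s\norm{\nabla f}_2^2 .
\end{equation}

\textbf{Approximation on $\Sph$.} Fix $s\in(0,1)$. Let $\mathcal P_N$ be the polynomials of degree at most $N$ on $\Sph$, and let $\Pi_N$ be the orthogonal projection onto them. We claim that the $L^6$ distance from $H_sf$ to $\mathcal P_N$ is at most $e^{-\omega N}$, where $\omega>0$ depends only on $s$.

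By the Hahn--Banach theorem, this distance equals $\langle h,H_sf\rangle$ for some $h$ that annihilates $\mathcal P_N$ and has $\norm h_{6/5}\le1$. By H3, $\Phi(v)=\langle h,H_vf\rangle$ is holomorphic and of modulus at most $1$ on the sector $\abs{\arg v}<\pi/6$. For $v\in[2,3]$, properties H1 and H2 give
\[
\abs{\Phi(v)}\le\norm{H_v(f-\Pi_Nf)}_6\le\norm{H_{v-1}(f-\Pi_Nf)}_2\le e^{-N}.
\]
The two-constant theorem \cite[Section 4.3]{ransford} yields $\abs{\Phi(s)}\le e^{-\omega N}$. Here $\omega$ is the harmonic measure at $s$ of the slit $[2,3]$ in the slit sector. This proves the claim.

Let $c\in\mathcal P_N$ attain the distance. Averaging over $O(2)$ acting on $z'$ does not increase the distance, so we may take $c$ to be a polynomial in $z$ alone. It satisfies $\norm c\le2$. For $N$ large in terms of $s$,
\[
\norm{\nabla c}_2\le\norm{\nabla\Pi_NH_sf}_2+\norm{\nabla\Pi_N(c-H_sf)}_2\le\norm{\nabla f}_2+\sqrt{N+N^2}\,e^{-\omega N}\le\norm{\nabla f}_2+1 .
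\]
Put $\psi=c-f$. Choosing $s$ small in \eqref{eq:smooth}, and then $N$ large, makes $\norm\psi_6$ as small as we wish. Meanwhile $\norm{\nabla\psi}_2\le2\norm{\nabla f}_2+1$. Neither choice depends on $n$.

\textbf{Restriction to an equator.} Let $G\ge0$ be smooth on $\Sph$. Let $\bar G(r)$ be its mean on the parallel at signed geodesic distance $r$ from $\Sph_\theta$. Then $\bar G(0)\le\int_0^1(\bar G+\abs{\bar G'})\,dr$, and $\abs{\bar G'(r)}$ is at most the mean of $\abs{\nabla G}$ on that parallel.

The density of $r$ is proportional to $\cos^n(r/\sqrt n)$. This function is at most $e^{-r^2/2}$, and it is at least $1/2$ on $[0,1]$. The density therefore exceeds $1/6$ on $[0,1]$. Taking $G=\psi^4$ gives, for every $[\theta,Z]$,
\[
\E\psi^4\le6\bigl(\norm\psi_6^4+4\norm\psi_6^3\norm{\nabla\psi}_2\bigr).
\]
The right side can be made smaller than $\eta^4$. This proves the lemma when $q$ does not depend on $\theta$.

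\subsection{General Case}

Apply Lemma \ref{lem:reduce} to $q$ with a tolerance $\delta$, and identify $E$ with $\R^\ell$ by an orthonormal basis. On the cube $[-1,1]^\ell$, the map $a\mapsto q(a,\cdot)$ has a bounded norm and a bounded Lipschitz constant $C_\delta$, both with respect to $\norm\cdot$.

Let $B_\nu$ be the tensor Bernstein basis of degree $N$ on this cube, with nodes $a_\nu$. On the cube,
\[
\textstyle B_\nu\ge0,\qquad\sum_\nu B_\nu=1,\qquad\sum_\nu B_\nu(a)\abs{a-a_\nu}\le\sqrt{\ell/N}.
\]
The first part of the proof gives tame $c_\nu(z)$ with $\E\abs{c_\nu-\phi(q(a_\nu,\cdot))}^4\le(\eta/2)^4$ for all $[\theta,Z]$. Set $c=\sum_\nu B_\nu(a)c_\nu(z)$. The coordinates of $a$ are linear forms in $\theta$ of norm $1$, so $c$ is tame by Lemma \ref{lem:tame}.

For each fixed $\theta$, apply the fourth-moment bound of Lemma \ref{lem:tame} to $q(a_\nu,\cdot)-q(\theta,\cdot)$, viewed as polynomials in $z$. Since $\phi$ is Lipschitz,
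\[
\bigl(\E\abs{c-\phi(q)}^4\bigr)^{1/4}\le\frac\eta2+C\sum_\nu B_\nu(a)\norm{q(a_\nu,\cdot)-q(\theta,\cdot)}\le\frac\eta2+C\bigl(\delta+C_\delta\sqrt{\ell/N}\bigr).
\]
The bounded constant $C$ does not depend on $\delta$ or $N$. Choose $\delta$ small, and then $N$ large. \qed

\section{Gluing Polynomials}
\label{app:kernel}

This appendix proves Lemma \ref{lem:kernel}. We may assume $\rho\ge1$. Constants $C$ depend only on $d$. Write $t=2\rho\cos\varphi$, so that $\abs t\le\rho$ corresponds to $\varphi\in[\pi/3,2\pi/3]$. Take the Jackson-type kernel and nodes
\[
J(\varphi)=c_N\Bigl(\frac{\sin(N\varphi/2)}{N\sin(\varphi/2)}\Bigr)^{4d},\qquad\varphi_l=\frac{2\pi l}{4dN},\quad0\le l<4dN .
\]
The trigonometric polynomial $J^2$ has degree below $4dN$, so $\sum_lJ(\varphi-\varphi_l)^2$ is constant. Choose $c_N>0$ to make this constant $1$. Then $c_N=J(0)\le1$. With $[\varphi]$ the distance from $\varphi$ to $2\pi\mathbb Z$, it follows that
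\begin{equation}
\label{eq:decay}
0\le J(\varphi)\le C(1+N[\varphi])^{-4d}.
\end{equation}
Define
\[
a_l(t)=\frac{J(\varphi-\varphi_l)+J(\varphi+\varphi_l)}{\sqrt2},\qquad\tau_l=2\rho\cos\varphi_l .
\]
Each $a_l$ is even in $\varphi$, so it is a polynomial in $t$ of degree at most $2dN$. We have
\[
\textstyle\sum_la_l^2=1+\sum_lJ(\varphi-\varphi_l)J(\varphi+\varphi_l).
\]
For $\varphi\in[\pi/3,2\pi/3]$, at least one of $[\varphi\pm\varphi_l]$ is $\pi/3$ or more. By \eqref{eq:decay}, the last sum lies in $[0,CN^{1-4d}]$.

Next, $\abs{t-\tau_l}\le2\rho[\varphi\pm\varphi_l]$ for both signs, and $a_l^2\le J(\varphi-\varphi_l)^2+J(\varphi+\varphi_l)^2$. For $p\in\{2,4d\}$, estimate \eqref{eq:decay} gives
\[
\sum_la_l^2\abs{t-\tau_l}^p\le C\Bigl(\frac\rho N\Bigr)^p\sum_{i\ge0}(1+i)^{p-8d}\le C\Bigl(\frac\rho N\Bigr)^p .
\]
Taking $N=\lceil C'\rho\rceil$, with $C'$ large in terms of $d$ and $\delta$, gives both conclusions. \qed

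\end{document}
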